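\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\def\calA{\mathcal{A}}
\def\calT{\mathcal{T}}
\def\E{\mathbb{E}}
\def\cost{\omega}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\title{A Short Proof of the Lower Bound for\\
Differentially-Private Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical clustering arranges a set of items in a tree according to
similarities that are often sensitive. \citet{imola2023} proved that, under
Dasgupta's objective, every $\epsilon$-differentially private algorithm has
expected cost $\Omega(n^2/\epsilon)$ on some $n$-vertex graph whose optimum is
$O(n/\epsilon)$. We give a self-contained, half-page proof of this theorem. The
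hard instance is a random matching, and privacy is used only to delete one of
its edges. The proof has explicit constants, holds for all $n \geq 2$ and
$\epsilon \leq 1$, and extends to $(\epsilon,\delta)$-privacy with $\delta$ as
large as a constant multiple of $\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A hierarchical clustering describes a dataset at all scales at once, by a tree
whose subtrees are the clusters. The objective of \citet{dasgupta2016} measures
its quality: each pair of items pays its similarity times the size of the
smallest cluster containing both. When the similarities record relationships
between people, one would like the tree to be \emph{differentially private
(DP)}~\citep{dwork2006}, so that it reveals little about any one of them.

\citet{imola2023} showed that this requirement is expensive. Their Theorem~1
states that an edge-level $\epsilon$-DP algorithm, whatever its running time,
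must pay $\Omega(n^2/\epsilon)$ on some graph that can be clustered at cost
$O(n/\epsilon)$. This is the benchmark for their worst-case algorithms and the
reason they turn to stochastic block models. Their proof is a packing argument.
It extracts a balanced cut from each tree, uses entropy estimates to show that
two random unions of $5$-cycles rarely share a good balanced cut, and builds
from this an exponentially large family of pairwise incompatible inputs. In
this work we prove the theorem without any of these steps. We do not revisit
their algorithms.

\paragraph{Main contributions}
First, in Section~\ref{sec:lb-proof} we prove the lower bound at full strength
by computing the expected cost of a single edge in a random matching. The proof
uses the definition of DP, linearity of expectation, and the fact that the
clusters containing a given item are nested. It needs no cuts, counting
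estimates, union bounds or reconstruction attack, and it relies on no outside
result.

Second, in Section~\ref{sec:approx-proof} we carry one more term through the
same calculation and obtain the bound $\Omega(n^2/(\epsilon+\delta))$ under
$(\epsilon,\delta)$-DP. Here $\delta$ need not decrease with $n$.

\section{Related Work}\label{sec:related}

\paragraph{Private hierarchical clustering}
Besides the lower bound, \citet{imola2023} show that the exponential mechanism
has additive error $O(n^2\log n/\epsilon)$, so the bound is tight up to a
logarithm. We know of two later lower bounds. \citet{deng2025} move the
$5$-cycle construction to the model in which the topology is public and only
the weights are private, by embedding it in the complete graph.
\citet{imola2026} replace packing by a reconstruction attack. They subsample a
public topology so that a cheap tree exists, encode random bits in the sampled
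edges, and decode from a balanced cut of the output. They must then show that
this cut cannot avoid the sampled edges of weight zero, and apply a
reconstruction theorem for an index set that depends on the output. For a
bounded-degree expander with edge set $E$, this gives $\Omega(n^2/\epsilon)$
when $\delta < c_\epsilon/|E|$. Our argument covers the complete topology, with
non-edges read as edges of weight zero. Unlike theirs, it does not cover sparse
public topologies.

\paragraph{Lower bounds from local changes}
Applying privacy to one coordinate of a random input at a time is an
established alternative to packing~\citep{hardt2010}, and we claim no novelty
for it. \citet{sealfon2016} does so for spanning trees and minimum-weight
matchings, and \citet{imola2026} sharpen those two bounds by hiding an endpoint
of each special edge among many candidates. For correlation clustering,
\citet{cohen2022} argue edge by edge over the subgraphs of a fixed perfect
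matching. In our problem one tree is optimal for all such subgraphs, so the
matching itself has to be random.

Closest to our privacy step is the witness-recovery method of \citet{fan2027},
which they apply to densest subgraph and correlation clustering. For the
former, they delete the edges at one vertex of a planted clique, after which
that vertex is uniform among the isolated vertices. We make the same move on
each edge of a matching. What we add is the choice of instance and the
observation that, for Dasgupta's objective, this move bounds the cost directly,
with nothing to decode.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $V$ is a fixed set of $n$ vertices. A weighted graph $G$ assigns a
weight $w(u,v) \geq 0$ to each unordered pair of distinct vertices, and its
edges are the pairs of positive weight.

\subsection{Hierarchical Clustering}

A hierarchical clustering is a rooted tree $T$ with leaf set $V$ in which every
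internal node has at least two children. Let $T[u \wedge v]$ be the subtree
rooted at the lowest common ancestor of $u$ and $v$, and let $\ell_T(u,v)$ be
its number of leaves. Dasgupta's cost and its optimum are
\[
    \cost_G(T) = \sum_{\{u,v\}} w(u,v)\,\ell_T(u,v),
    \qquad \cost_G^* = \min_T \cost_G(T).
\]
Nothing below changes if trees are required to be binary. A randomized
algorithm $\calA$ is an $(a_n,b_n)$-approximation if
$\E[\cost_G(\calA(G))] \leq a_n \cost_G^* + b_n$ for all $G$.

\subsection{Differential Privacy}

We use the privacy model of \citet{imola2023}. Graphs with weights $w$ and $w'$
are \emph{adjacent} if $\sum_{\{u,v\}} |w(u,v) - w'(u,v)| \leq 1$.\footnote{If
this sum and the cost are taken over ordered pairs instead, halve every weight
in the proofs. All distances and costs then keep their values.}

\begin{defn}\label{def:privacy}
An algorithm $\calA$ is $(\epsilon,\delta)$-edge DP if
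\[
    \Pr[\calA(G') \in \calT] \leq e^\epsilon \Pr[\calA(G) \in \calT] + \delta
\]
for all adjacent $G,G'$ and all sets of trees $\calT$. When $\delta = 0$, we
call it $\epsilon$-edge DP.
\end{defn}

Suppose $H$ is obtained from $G$ by deleting one edge of integer weight $W$.
Lowering that weight one unit at a time, we see that an $\epsilon$-edge DP
algorithm satisfies
\begin{equation}\label{eq:group}
    \Pr[\calA(G) = T] \geq e^{-\epsilon W} \Pr[\calA(H) = T]
    \qquad \text{for every tree } T.
\end{equation}

\section{Lower Bounds}\label{sec:lower-bounds}

Our hard input is a random matching on about half of the vertices, with weights
about $1/\epsilon$. Once an edge is deleted, its endpoints are lost among the
isolated vertices, so on average the algorithm joins them only in a cluster of
size $\Omega(n)$. By privacy, restoring the edge changes this average by only a
constant factor. Summing over the edges gives the following theorem.

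\begin{thm}\label{thm:lower-bound}
Let $n \geq 2$ and $0 < \epsilon \leq 1$. For every $\epsilon$-edge DP
hierarchical clustering algorithm $\calA$, some weighted graph $G$ on $n$
vertices satisfies
\[
    \cost_G^* \leq \frac{n}{\epsilon}
    \qquad \text{and} \qquad
    \E[\cost_G(\calA(G))] \geq \frac{n^2}{100\,\epsilon}.
\]
\end{thm}

This contains Theorem~1 of \citet{imola2023}, which is stated for
$\epsilon \leq \frac{1}{20}$ and sufficiently large $n$. It implies that an
$\epsilon$-edge DP $(a_n,b_n)$-approximation has $a_n \geq \frac{n}{200}$ or
$b_n \geq \frac{n^2}{200\epsilon}$.

\subsection{Proof of Theorem~\ref{thm:lower-bound}}\label{sec:lb-proof}

We need one fact about trees. It is a one-vertex analogue of the observation of
\citet{dasgupta2016} that every tree is expensive on a clique.

\begin{fact}\label{fact:nested}
Fix a tree $T$, a vertex $u$ and a nonempty set $S \subseteq V \setminus \{u\}$.
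If $v$ is uniform in $S$, then $\E[\ell_T(u,v)] \geq \frac{|S|+1}{2}$.
\end{fact}

\begin{proof}
The subtrees containing $u$ are nested, so we can list $S$ as
$x_1, \ldots, x_{|S|}$ with
$T[u \wedge x_1] \subseteq T[u \wedge x_2] \subseteq \cdots$. Then
$T[u \wedge x_j]$ contains $x_1, \ldots, x_j$, so $\ell_T(u,x_j) \geq j$. Now
average over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-bound}]
Let $m = \lceil n/4 \rceil$ and $W = \lfloor 1/\epsilon \rfloor$, so that
$2m \leq n$ and $\frac{1}{2} \leq \epsilon W \leq 1$. Draw a uniformly random
sequence of distinct vertices $u_1, v_1, \ldots, u_m, v_m$, and let $G$ consist
of the $m$ edges $u_iv_i$, each of weight $W$. A binary tree in which each pair
$u_i, v_i$ are siblings costs $2mW$. Hence $\cost_G^* \leq n/\epsilon$ for
every outcome $G$.

Fix $i$, and condition on all entries of the sequence except $v_i$. Then $v_i$
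is uniform on the set $S$ of the $n - 2m + 1 \geq \frac{n-1}{2}$ remaining
vertices. The graph $H$ obtained from $G$ by deleting the edge $u_iv_i$ is now
fixed, so the tree $\calA(H)$ is independent of $v_i$. Applying
\eqref{eq:group} for each value of $v_i$, and then Fact~\ref{fact:nested} for
each value of $\calA(H)$, we get
\begin{equation}\label{eq:one-edge}
    \E\big[\ell_{\calA(G)}(u_i,v_i)\big]
    \;\geq\; e^{-\epsilon W}\, \E\big[\ell_{\calA(H)}(u_i,v_i)\big]
    \;\geq\; \frac{1}{e} \cdot \frac{|S|+1}{2}
    \;\geq\; \frac{n}{4e}.
\end{equation}
Removing the conditioning and summing over $i$ gives
\[
    \E[\cost_G(\calA(G))]
    = W \sum_{i=1}^m \E\big[\ell_{\calA(G)}(u_i,v_i)\big]
    \geq \frac{1}{2\epsilon} \cdot \frac{n}{4} \cdot \frac{n}{4e}
    \geq \frac{n^2}{100\,\epsilon}.
\]
This expectation is over both $G$ and the coins of $\calA$, so the bound holds
for at least one outcome $G$.
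\end{proof}

\subsection{Approximate Differential Privacy}\label{sec:approx-proof}

The proof compares only graphs at distance $W$, whereas the packing argument
compares graphs at distance of order $nW$. This is why it tolerates a large
$\delta$.

\begin{thm}\label{thm:approx}
Let $n \geq 2$ and $\epsilon, \delta \geq 0$, and suppose that
$\eta = \epsilon + 25\delta$ lies in $(0,1]$. For every
$(\epsilon,\delta)$-edge DP hierarchical clustering algorithm $\calA$, some
weighted graph $G$ on $n$ vertices satisfies
\[
    \cost_G^* \leq \frac{n}{\eta}
    \qquad \text{and} \qquad
    \E[\cost_G(\calA(G))] \geq \frac{n^2}{160\,\eta}.
\]
\end{thm}

\begin{proof}
Use the same random matching with $W = \lfloor 1/\eta \rfloor$. Then
$\cost_G^* \leq n/\eta$, $\epsilon W \leq 1$ and $\delta W \leq \frac{1}{25}$.
For adjacent graphs $G_1, G_2$ and distinct vertices $u,v$, sum the inequality
of Definition~\ref{def:privacy} over the sets $\{T : \ell_T(u,v) \geq t\}$,
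$t = 1, \ldots, n$. Rearranging gives
\[
    \E\big[\ell_{\calA(G_1)}(u,v)\big]
    \geq e^{-\epsilon}\, \E\big[\ell_{\calA(G_2)}(u,v)\big] - \delta n.
\]
Applying this $W$ times in place of \eqref{eq:group} turns \eqref{eq:one-edge}
into
\[
    \E\big[\ell_{\calA(G)}(u_i,v_i)\big]
    \geq e^{-\epsilon W}\, \E\big[\ell_{\calA(H)}(u_i,v_i)\big] - W\delta n
    \geq \frac{n}{4e} - \frac{n}{25}
    \geq \frac{n}{20}.
\]
Summing over $i$ as before, some outcome $G$ has expected cost at least
$\frac{1}{2\eta} \cdot \frac{n}{4} \cdot \frac{n}{20} = \frac{n^2}{160\eta}$.
\end{proof}

\section{Conclusion}

The $\Omega(n^2/\epsilon)$ lower bound for private hierarchical clustering
already holds on matchings, where it can be checked one edge at a time, and it
persists when $\delta$ is of order $\epsilon$. Our argument does not decide
whether the additional factor of $\log n$ in the guarantee of the exponential
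mechanism is necessary.

\end{document}
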